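# FIRST-ORDER ACCURACY IN THE INTEGRATION OF HAMILTONIAN SYSTEMS OF CONVEX OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian equation of convex optimal control may be discontinuous and may have many solutions from one initial point. It is shown that it can nevertheless be integrated to first order, with constants that owe nothing to smoothness. For a Lipschitz concave-convex Hamiltonian, all approximate trajectories of tolerance $\varepsilon$ lie within $\lambda\varepsilon$ of the exact one, for every $\varepsilon$, unless the initial point belongs to a set whose measure in a given ball decays like a power of $\lambda$. The bound depends only on the dimension, the radius of the ball, and the time integral of the Lipschitz constant. When state and control costs are separated and the primal and dual control sets are bounded, an explicit scheme has first-order error in the mean over initial points. Both estimates fail if the state cost is allowed to be concave.

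**Keywords:** convex optimal control, Hamiltonian trajectories, differential inclusions, error estimates, splitting methods, monotone mappings

## 1. Introduction

This paper concerns the numerical solution of the Hamiltonian equation of convex optimal control. Rockafellar [1] reduced the optimality conditions for a broad class of problems to such an equation. He observed that it can be started from arbitrary primal and dual states, and he left undecided whether this has computational value. There is reason for doubt. The right side can jump where the controls switch, trajectories can branch, and no Lipschitz constant is available for Gronwall's inequality.

Our aim is to show that convexity can replace the missing constant. Theorem 3.3 gives a Gronwall-type inequality at almost every initial point, with a bound on the distribution of its constant that is uniform over Hamiltonians. After localization it applies to every problem in [1]. In the time-invariant case it also shows that, from almost every initial point, the control terms in the dynamics have bounded variation. Theorem 4.2 treats problems with separated costs and bounded control sets. It bounds the mean error of an explicit scheme by a multiple of the step size. In the absence of linear drift, that multiple grows only polynomially with the horizon. Neither theorem assumes strict convexity or anything about switching structure.

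These results concern initial value problems. The optimal arc for a particular boundary condition may start in the exceptional set, and nothing is claimed about locating that arc by shooting.

Earlier work falls into two groups. In the theory of differential inclusions, approximate solutions accumulate at exact ones [4], and Euler's method has order one half under a one-sided Lipschitz condition [5]. That condition generally fails here in both directions of time. The estimates of Sandberg and Szepessy [6] for smoothed Hamiltonians concern optimal values. In transport theory, Ambrosio [7] selects a measure-preserving flow for a divergence-free field of bounded variation, but gives no control over other trajectories. These can be nonunique from a set of positive measure, even for Hamiltonian Sobolev fields [8]. Uniqueness from almost every point is known for Sobolev exponents above the dimension [9] and for expansive one-sided Lipschitz fields (see [10]). The general stability estimates of Crippa and De Lellis [11] are logarithmic and require more regularity than is present here.

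We use the monotonicity property of Hamiltonian trajectories found in [2] and exploited in [3], together with Minty's parametrization [12] and its measure-theoretic development in [13]. Averaging the separation of trajectories and then applying a maximal inequality is an idea from [11]. The main new steps are Propositions 3.1, 3.2 and 4.1.

Write $z=(x,y)\in\mathbb R^d$, where $d=2n$. The open ball with center $z$ and radius $s$ is $\mathbb B(z,s)$, and $\mathbb B_s=\mathbb B(0,s)$. The Lebesgue outer measure of $E$ is $|E|$. The sign $\lesssim$ indicates an inequality up to a factor depending only on $n$.

Apart from endpoint terms, the problem in [1] is

$$(\mathcal P)\qquad\begin{aligned}&\text{minimize }\int_0^T[\langle p_t,u_t\rangle+\varphi_t(u_t)+\psi_t(q_t-C_tx_t-D_tu_t)-\langle c_t,x_t\rangle]\,dt\\&\text{subject to }\dot x_t=A_tx_t+B_tu_t+b_t,\end{aligned}$$

with $\varphi_t$ closed, proper, convex and coercive, $\psi_t$ convex and finite, and data continuous in $t$ in the sense specified there. Its Hamiltonian $H_t(x,y)$ is finite, continuous and concave-convex [1, Proposition 4.1]. We write the equation $(-\dot y_t,\dot x_t)\in\partial H_t(x_t,y_t)$ as

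$$\dot z_t\in F_t(z_t)\quad\text{a.e.}\tag{1.1}$$

The elements of $F_t(x,y)$ are the vectors $(A_tx+B_tu+b_t,\,-A_t^*y-C_t^*v-c_t)$ for which $(u,v)$ is a saddle point in the minimaximum principle at $(t,x,y)$ [1, (4.6)–(4.7)].

We work directly with the following assumptions.

(H1) $H_t(x,y)$ is finite, concave in $x$, convex in $y$, and measurable in $t\in[0,T]$.

(H2) The elements of $F_t(z)$ have norm at most $k_t$ for all $z$, where $L:=\int_0^Tk_t\,dt<\infty$.

Trajectories then exist from every point and continue to time $T$ [2]. For local questions (H2) is no restriction.

**Proposition 1.1.** *Suppose (H1) holds and $H_t(z)$ is summable in $t$ for each $z$. On any cube $W=[-\rho,\rho]^d$, $H$ agrees with a Hamiltonian satisfying (H1) and (H2), which is independent of $t$ if $H$ is.*

**Proof.** A convex or concave function on an interval is bounded in absolute value by three times its largest absolute value at the ends and the midpoint. Applying this to each coordinate gives a summable bound for $|H_t|$ on $2W$, hence a summable Lipschitz constant $l_t$ on $W$. With $x',y'$ ranging over $[-\rho,\rho]^n$, take

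$$\max_{x'}\min_{y'}\{H_t(x',y')-l_t|x-x'|+l_t|y-y'|\}.$$

The inner minimum is convex in $y$ and jointly concave in $(x,x')$, so the result is concave-convex. It is measurable in $t$, is $l_t$-Lipschitz in each argument, and equals $H_t$ on $W$. □

An *$\varepsilon$-trajectory* is an absolutely continuous arc $w$ such that

$$\dot w_t\in\operatorname{cl}\operatorname{co}F_t(\mathbb B(w_t,\varepsilon))\quad\text{a.e.}$$

Three examples show the scope of this notion.

(a) Given a partition $\{\tau_i\}$, an *Euler arc* satisfies $\dot w_t\in F_t(w_{\tau_i})$ on $[\tau_i,\tau_{i+1}]$, with any choice of subgradients. It is an $\varepsilon$-trajectory whenever $\varepsilon>\max_i\int_{\tau_i}^{\tau_{i+1}}k_t\,dt$.

(b) Let $H^\sigma$ be the mollification of $H$ in $z$ by an even kernel supported in $\mathbb B_\sigma$. Its trajectories are $\varepsilon$-trajectories for $\varepsilon\ge\sigma$.

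(c) If $w$ satisfies the integral form of (1.1) up to a disturbance $e_t$ with $|e_t|<\varepsilon$, then $w-e$ is an $\varepsilon$-trajectory.

The *stability constant* at $\zeta\in\mathbb R^d$ is

$$K(\zeta):=\sup\ \frac1\varepsilon\int_0^T|\dot w_t-\dot w'_t|\,dt,\tag{1.2}$$

the supremum being over all $\varepsilon>0$ and all $\varepsilon$-trajectories $w,w'$ starting in $\mathbb B(\zeta,\varepsilon)$. Such arcs satisfy $|w_t-w'_t|\le(K(\zeta)+2)\varepsilon$. Thus finiteness of $K(\zeta)$ makes the trajectory from $\zeta$ unique and gives first-order convergence in all three examples.

## 2. Monotone transformations of phase space.

Put $S(x,y)=(y,x)$ and $M_t=SF_t$. Then $M_t=(-\partial_xH_t)\times\partial_yH_t$, and the subgradient inequalities show that $M_t$ is a monotone multifunction. Define

$$Q(z)=\langle z,Sz\rangle=|z^+|^2-|z^-|^2,\qquad z^\pm=(x\pm y)/\sqrt2 .$$

For any two trajectories, $Q(z_t-z'_t)$ is nondecreasing. Let $\mathcal M$ be the class of volume-preserving $C^1$ diffeomorphisms $\Psi$ of $\mathbb R^d$ such that

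$$Q(\Psi a-\Psi b)\ge Q(a-b)\quad\text{for all }a,b.\tag{2.1}$$

This class is closed under composition. It contains the forward flows of smooth concave-convex Hamiltonians with Lipschitz gradients.

**Proposition 2.1.** *For $\Psi\in\mathcal M$, the mapping $m(a)=(a^-,(\Psi a)^+)$ is a diffeomorphism of $\mathbb R^d$, and*

$$|a-b|^2+|\Psi a-\Psi b|^2\le2|m(a)-m(b)|^2.\tag{2.2}$$

*The measure $\mu(E)=|m(E)|$ satisfies*

$$\int_E\|\nabla\Psi\|\lesssim\mu(E),\qquad s^{d-1}\operatorname{diam}\Psi(\mathbb B(\zeta,s))\lesssim\mu(\mathbb B(\zeta,3s)).\tag{2.3}$$

*Moreover $\mu(E)\lesssim\rho^d$ whenever $E$ and $\Psi(E)$ lie in $\mathbb B_\rho$.*

**Proof.** Inequality (2.2) is a rearrangement of (2.1). It shows that $m$ is injective, with invertible derivative and closed range, so $m$ is a diffeomorphism. It also shows that $m^{-1}$ and $\Psi m^{-1}$ are $\sqrt2$-Lipschitz. All singular values of $\nabla m$ are therefore at least $1/\sqrt2$, and

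$$\|\nabla\Psi\|\le\sqrt2\,\|\nabla m\|\lesssim|\det\nabla m|.$$

This gives the first part of (2.3).

For $a,b\in\mathbb B(\zeta,s)$, the image under $m$ of the segment $[a,b]$ is an arc from $m(a)$ to $m(b)$. Its $s$-neighborhood lies in $m(\mathbb B(\zeta,3s))$. Slicing perpendicularly to $m(a)-m(b)$ shows that this neighborhood has volume at least a constant times $s^{d-1}|m(a)-m(b)|$. With (2.2), this gives the second part. For the last assertion, $m(E)$ lies in a product of two $n$-dimensional balls of radius $\rho$. □

We also need some facts about a single Hamiltonian. Part (a) below is known for monotone mappings in general, cf. [13]. Part (b) says that mixed second derivatives are better behaved than pure ones.

**Proposition 2.2.** *Let $H$ be finite and concave-convex, and suppose $M=(-\partial_xH)\times\partial_yH$ has values in the closed unit ball.*

*(a) The distributional derivative $\nabla M$ is a measure, and*

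$$|\nabla M|(\mathbb B_s)\lesssim s^{d-1},\qquad\operatorname{diam}M(\mathbb B(z,s))\lesssim s^{1-d}|\nabla M|(\mathbb B(z,2s)).$$

*(b) If $H$ is smooth, then $\int_{\mathbb B_s}\|H_{xy}\|^2\lesssim s^{d-2}$.*

**Proof.** If $M$ is smooth, $\mathrm{id}+sM$ is injective and maps $\mathbb B_s$ into $\mathbb B_{2s}$. The singular values of its derivative are at least 1, so $s\|\nabla M\|\le2\det(I+s\nabla M)$. Integration gives the first bound, and mollification extends it to general $M$.

For the second bound, translate and rescale to $z=0$, $s=1$, and subtract from $M$ its mean over $\mathbb B_2$. Poincaré's inequality gives $\int_{\mathbb B_2}|M|\lesssim|\nabla M|(\mathbb B_2)$. Let $a\in\mathbb B_1$ and $0\ne v\in M(a)$. For almost every $b\in\mathbb B(a+v/(2|v|),1/4)$, monotonicity gives $\langle M(b),b-a\rangle\ge|v|/4$, hence $|M(b)|\ge|v|/3$. Thus $|v|\lesssim\int_{\mathbb B_2}|M|$.

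For (b), fix all coordinates except $x_i$ and $y_j$. The planar mapping $(-H_{x_i},H_{y_j})$ is monotone and has values in the unit disc. Its Jacobian is

$$-H_{x_ix_i}H_{y_jy_j}+H_{x_iy_j}^2\ \ge\ H_{x_iy_j}^2 .$$

Adding $\theta\,\mathrm{id}$ makes the mapping injective and increases the Jacobian. Letting $\theta\downarrow0$, we see that the integral of $H_{x_iy_j}^2$ over any disc is at most $\pi$. Now integrate over the other coordinates. □

## 3. Stability of trajectories.

Assume (H1) and (H2), and suppose for now that $T=1$ and $k_t\equiv1$. Fix $\sigma>0$, and let $\Phi_t$ be the flow of $H^\sigma$ from time 0 to time $t$. Then $\Phi_t\in\mathcal M$ and $|\Phi_t-\mathrm{id}|\le1$. No constant below depends on $\sigma$.

Let $M^\sigma_t$ be the monotone mapping associated with $H^\sigma_t$, and define a measure on initial points by

$$\nu(E)=\int_0^1\Big[|\nabla M_t|(\Phi_tE)+\int_{\Phi_tE}\big(\|\nabla M_t^\sigma\|+\|(H_t^\sigma)_{xy}\|^2\big)\,dz\Big]dt .$$

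By Proposition 2.2, $\nu(\mathbb B_s)\lesssim s^d$ for $s\ge1$.

Let $N\ge2$ be an integer and $N'=N^{12d+1}$. Relative to a point $\zeta\in\mathbb B_1$, write $a(t)=\Phi_t(a)-\Phi_t(\zeta)$. Call $\zeta$ *regular* if, for all $a\in\mathbb R^d$ and $s>0$,

$$N^{-1}|a(0)|\le|a(1)|\le N|a(0)|,\tag{3.1}$$

$$|a(j/N')|\le NN'|a(0)|\quad\text{for }j=0,\dots,N',\tag{3.2}$$

$$\nu(\mathbb B(\zeta,s))\le Ns^d.\tag{3.3}$$

The points of $\mathbb B_1$ that are not regular form a Borel set $Z_\sigma$ with

$$|Z_\sigma|\lesssim1/N.\tag{3.4}$$

Indeed, let $\mu$ be any measure with $\mu(\mathbb B_s)\lesssim s^d$ for $s\ge1$. By the Hardy–Littlewood inequality, the points $\zeta\in\mathbb B_2$ with $\sup_ss^{-d}\mu(\mathbb B(\zeta,s))>\lambda$ have measure $\lesssim1/\lambda$. This handles (3.3). Through (2.3) it also handles the upper bound in (3.1) and each of the $N'+1$ conditions in (3.2). For the lower bound in (3.1), argue in the same way with $\Phi_1^{-1}$ at the point $\Phi_1(\zeta)$, and use preservation of volume. This is permissible because $\Phi_1^{-1}$ belongs to $\mathcal M$ after conjugation by $(x,y)\mapsto(x,-y)$.

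The difficulty is to pass from finitely many times to all times. Monotonicity bounds $Q(a(t))$, but $Q$ is indefinite, so this does not bound $|a(t)|$. We show first that the image of a ball is always close to being convex.

**Proposition 3.1.** *If $\zeta$ is regular, then for all $t$ and $s$*

$$\operatorname{co}\Phi_t(\mathbb B(\zeta,s))\subset\Phi_t(\mathbb B(\zeta,5N^2s)).$$

**Proof.** By Proposition 2.1 for $\Phi_1$, every point $a$ has a companion $\hat a$ with $\hat a(0)^-=a(0)^-$ and $\hat a(1)^+=0$. From (2.2) and monotonicity in time,

$$|\hat a(0)|\le\sqrt2\,|a(0)|,\qquad Q(\hat a(t)-a(t))\ge|\hat a(0)-a(0)|^2,\qquad Q(\hat a(t))\le-|\hat a(1)|^2.\tag{3.5}$$

Suppose $a(t)=\sum\theta_ib_i(t)$ is a convex combination with $b_i\in\mathbb B(\zeta,s)$. Since $Q$ is quadratic,

$$Q(\hat a(t)-a(t))=\sum_i\theta_iQ(\hat a(t)-b_i(t))-\tfrac12\sum_{i,j}\theta_i\theta_jQ(b_i(t)-b_j(t)).$$

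The right side can only increase if the first sum is evaluated at time 1 and the second at time 0. Because $|b_i(1)|\le Ns$ and $\hat a(1)^+=0$, we obtain

$$|\hat a(0)-a(0)|^2\le N^2s^2-\big(\max\{|\hat a(1)|-Ns,\,0\}\big)^2+2s^2 .$$

Hence $|\hat a(0)-a(0)|\le\sqrt3Ns$ and $|\hat a(1)|\le(1+\sqrt3)Ns$. By (3.1), $|\hat a(0)|\le(1+\sqrt3)N^2s$. Therefore $|a(0)|<5N^2s$. □

**Proposition 3.2.** *There is a number $q$, depending only on $n$, such that at every regular point*

$$N^{-q}|a(0)|\le|a(t)|\le N^q|a(0)|\quad\text{for all }a\text{ and all }t\in[0,1].$$

**Proof.** Fix $s$, and put $\mathbb B=\mathbb B(\zeta,s)$, $\mathbb B'=\mathbb B(\zeta,5N^2s)$ and $\beta=(5N^2)^d$. The set $E_t=\operatorname{co}\Phi_t(\mathbb B)$ lies in $\Phi_t(\mathbb B')$, so $|E_t|\le\beta|\mathbb B|$. Let $\Delta_t$ be its diameter, and let $G(t)$ be the mean of $|a(t)-b(t)|$ over $a,b\in\mathbb B$.

By convexity, each section of $E_t$ perpendicular to a diameter has area at most $d|E_t|/\Delta_t$. A ball of radius $\Delta_t/(4d\beta)$ therefore contains at most half the volume of $\Phi_t(\mathbb B)$. Thus

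$$\Delta_t\le8d\beta\,G(t).\tag{3.6}$$

Next we estimate $\dot G$. The symmetric part of $\nabla M^\sigma_t$ is positive semidefinite, and its skew part has norm $\|(H^\sigma_t)_{xy}\|$. For $\xi,\xi'\in\mathbb R^d$ set

$$\pi_t(\xi,\xi')=\langle M^\sigma_t(\xi)-M^\sigma_t(\xi'),\,\xi-\xi'\rangle\ge0,$$

and let square brackets denote means along the segment from $\xi$ to $\xi'$. A positive semidefinite symmetric matrix $\Sigma$ satisfies $|\Sigma v|^2\le\|\Sigma\|\langle\Sigma v,v\rangle$. Consequently

$$|M^\sigma_t(\xi)-M^\sigma_t(\xi')|\le\big[\|\nabla M^\sigma_t\|\big]^{1/2}\pi_t(\xi,\xi')^{1/2}+\big[\|(H^\sigma_t)_{xy}\|\big]\,|\xi-\xi'|.\tag{3.7}$$

For a convex set $E$ and a function $\phi\ge0$ one has

$$\int_E\int_E[\phi]\,d\xi\,d\xi'\le2^d|E|\int_E\phi .\tag{3.8}$$

To see this, fix the parameter along the segment and change variables in the nearer endpoint.

Let $\alpha_1(t)$ and $\alpha_2(t)$ be the means of $\|\nabla M^\sigma_t\|$ and $\|(H^\sigma_t)_{xy}\|$ over $\Phi_t(\mathbb B')$. Let $\alpha_3(t)$ be the mean of $\pi_t$ over pairs in that set. Integrating (3.7) over $E_t\times E_t$, and using Cauchy–Schwarz, (3.8) and (3.6), we get

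$$\dot G\lesssim\beta^2(\alpha_1\alpha_3)^{1/2}+\beta^3\alpha_2\,G .$$

Condition (3.3) gives $\int_0^1\alpha_1\lesssim N$ and $\int_0^1\alpha_2^2\lesssim N$. Along two trajectories, $2\pi_t$ is the derivative of $Q(a(t)-b(t))$, so (3.1) gives $\int_0^1\alpha_3\lesssim N^6s^2$.

On an interval of length $1/N'$, the integral of $\beta^3\alpha_2$ is $\lesssim N^{6d}(N/N')^{1/2}=1$. Apply Gronwall's inequality from the last time $j/N'$ before $t$, where $G\le2NN's$ by (3.2). This yields

$$G(t)\lesssim NN's+\beta^2N^{7/2}s\lesssim N^{12d+2}s .$$

Since $s$ was arbitrary, (3.6) gives $|a(t)|\le P|a(0)|$ with $P\lesssim N^{14d+2}$.

For the lower bound, (3.5) and (3.1) imply

$$\langle a(t),S(a(t)-2\hat a(t))\rangle=Q(\hat a(t)-a(t))-Q(\hat a(t))\ge\frac{|a(0)|^2}{2N^2}.$$

The left side is at most $4P|a(t)||a(0)|$. Hence $|a(t)|\ge|a(0)|/(8N^2P)$. Since $N\ge2$, the dimensional factors can be absorbed into a power of $N$. □

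We now drop the normalization and state the first main result.

**Theorem 3.3.** *There is a number $\gamma>0$, depending only on $n$, such that under (H1) and (H2)*

$$\big|\{\zeta\in\mathbb B_R\mid K(\zeta)>\lambda\}\big|\lesssim(R+L)^d\lambda^{-\gamma}\quad\text{for all }R,\lambda>0.$$

*In particular $K$ is finite almost everywhere.*

**Proof.** Increase $k_t$ by $(R+L)/T$, take $2(R+L)$ as the unit of length, and use the integral of $k_t$ as the time variable. Extend $H$ by zero up to time 1. These changes preserve $K$, so we may assume $T=R=1$ and $k_t\equiv1$.

Let $\zeta$ be regular, $z_t=\Phi_t(\zeta)$ and $P=N^q$. Proposition 3.2 gives $\mathbb B(z_t,2s)\subset\Phi_t(\mathbb B(\zeta,2Ps))$. By Proposition 2.2(a) and (3.3), there are measurable majorants $\omega_t(s)$ of $\operatorname{diam}F_t(\mathbb B(z_t,s))$ with

$$\int_0^1\omega_t(s)\,dt\le P's\quad\text{for all }s>0,\qquad1\le P'\lesssim NP^d.\tag{3.9}$$

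Let $\varepsilon\ge\sigma$, and let $w$ be an $\varepsilon$-trajectory starting in $\mathbb B(\zeta,\varepsilon)$. Choose $\tau$ to maximize $|w_\tau-z_\tau|$. By Proposition 2.1 for $\Phi_\tau$, there is a trajectory $\tilde z$ of $H^\sigma$ with $\tilde z_0^-=w_0^-$ and $\tilde z_\tau^+=w_\tau^+$. Define $\eta\ge0$ by

$$\eta^2=|w_0-\tilde z_0|^2+|w_\tau-\tilde z_\tau|^2=Q(w_0-\tilde z_0)-Q(w_\tau-\tilde z_\tau).$$

Proposition 3.2 gives $|\tilde z_t-z_t|\le P(\varepsilon+\eta)$ for all $t$. By the choice of $\tau$, both $w$ and $\tilde z$ remain within $r=2P(\varepsilon+\eta)$ of $z$.

If $v\in F_t(\mathbb B(w_t,\varepsilon))$ and $\tilde v\in F_t(\mathbb B(\tilde z_t,\varepsilon))$, monotonicity of $M_t$ gives

$$\langle w_t-\tilde z_t,S(v-\tilde v)\rangle\ge-2\varepsilon\,\omega_t(r+\varepsilon).$$

This inequality passes to closed convex hulls, so it holds for the velocities of $w$ and $\tilde z$. Integrating and using (3.9), we find

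$$\eta^2\le4\varepsilon P'(r+\varepsilon)\le12PP'\varepsilon(\varepsilon+\eta).$$

Thus $\eta\le13PP'\varepsilon$, and $w$ remains within $28P^2P'\varepsilon$ of $z$. For two such arcs $w,w'$, another application of (3.9) gives

$$\int_0^1|\dot w_t-\dot w'_t|\,dt\le29(PP')^2\varepsilon\le N^{q'}\varepsilon,\tag{3.10}$$

where $q'$ depends only on $n$.

If $K(\zeta)>N^{q'}$, then (3.10) fails for some $\varepsilon$, and so $\zeta\in Z_\sigma$ for every $\sigma\le\varepsilon$. Such points lie in $\liminf_jZ_{1/j}$, which has measure $\lesssim1/N$ by (3.4) and Fatou's lemma. The theorem follows with $\gamma=1/q'$. □

**Corollary 3.4.** *Suppose (H1) holds and $H_t(z)$ is summable in $t$ for each $z$, as is true for $(\mathcal P)$. For almost every $\zeta$, each trajectory $z$ from $\zeta$ on a compact interval $[0,\tau]$ has the following properties.*

*(a) As $\varepsilon\downarrow0$, one has $\int_0^\tau|\dot w_t-\dot z_t|\,dt=O(\varepsilon)$, uniformly over the $\varepsilon$-trajectories $w$ starting in $\mathbb B(\zeta,\varepsilon)$.*

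*(b) If $H$ is independent of $t$, then $\dot z$ agrees almost everywhere with a function of bounded variation. For $(\mathcal P)$ with constant data, the same is then true of $Bu_t$ and $C^*v_t$.*

**Proof.** Apply Proposition 1.1 for each integer $\rho$, and discard the points where one of the resulting stability constants is infinite. Choose a cube whose interior contains the 2-neighborhood of $z$. For $\varepsilon<1$, and until $|w_t-z_t|$ first reaches 1, both arcs are $\varepsilon$-trajectories of the modified Hamiltonian. They can be continued as such to time $T$. By (1.2), the distance 1 is never reached when $\varepsilon$ is small, and (a) follows.

For (b), continue $z$ as a trajectory of the modified Hamiltonian, whose bound $k$ is now constant. The arc $t\mapsto z_{t+\theta}$ is another trajectory, starting within $k\theta$ of $\zeta$. Hence $\int_0^\tau|\dot z_{t+\theta}-\dot z_t|\,dt\le K(\zeta)k\theta$ for all $\theta>0$, which implies bounded variation. The last statement follows from the primal and dual dynamics. □

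## 4. Separated costs and the mean error.

The exponent $\gamma$ just obtained is too small to make $K$ integrable. A first-order bound in the mean needs a different argument. We give one for Hamiltonians of the form

$$H_t(x,y)=\langle y,A_tx\rangle+h_t(y)-g_t(x).\tag{4.1}$$

In this section (H1) and (H2) are replaced by the following assumption.

(H3) The data in (4.1) are measurable in $t$, and $\|A_t\|$ is summable. The functions $h_t$ and $g_t$ are convex and Lipschitz, and their Lipschitz constants add up to at most $k_t$, where $L:=\int_0^Tk_t\,dt<\infty$.

Problem $(\mathcal P)$ has this form when $D_t=0$, with

$$h_t(y)=\varphi_t^*(B_t^*y-p_t)+\langle b_t,y\rangle,\qquad g_t(x)=\psi_t(q_t-C_tx)-\langle c_t,x\rangle .$$

Assumption (H3) then holds if the control sets $\operatorname{dom}\varphi_t$ and $\operatorname{dom}\psi_t^*$ are uniformly bounded. After subtracting $H_t(0)$, Corollary 3.4 applies under (H3). Almost every $\zeta$ thus has a unique trajectory $z$, which exists on $[0,T]$ by linear growth.

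Split the right side of (1.1) into

$$f^1_t=(\nabla h_t(y),0),\qquad f^2_t=(0,\nabla g_t(x)),\qquad f^3_t=(A_tx,-A_t^*y),$$

and let $P^j_I$ be the evolution under $f^j$ alone over an interval $I$. For instance, $P^1_I(x,y)=(x+\int_I\nabla h_t(y)\,dt,\;y)$. Given a partition into intervals $I_i=[\tau_i,\tau_{i+1}]$, the scheme is

$$\zeta_0=\zeta,\qquad\zeta_i'=P^1_{I_i}(\zeta_i),\qquad\zeta_{i+1}=P^3_{I_i}P^2_{I_i}(\zeta'_i).\tag{4.2}$$

For $(\mathcal P)$ with constant data and step $\theta$, this amounts to three explicit operations:

1. Choose $u\in\partial\varphi^*(B^*y-p)$ and add $\theta(Bu+b)$ to $x$.
2. Choose $v\in\partial\psi(q-Cx)$ and subtract $\theta(C^*v+c)$ from $y$.
3. Replace $(x,y)$ by $(e^{\theta A}x,e^{-\theta A^*}y)$.

Each factor in (4.2) preserves volume. For almost every $\zeta$, therefore, all the gradients required exist for almost every $t$. On $I_i$ define

$$e_t=f^1_t(\zeta_i)+f^2_t(\zeta_i')-\big(\dot z_t-f^3_t(z_t)\big).$$

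In $(\mathcal P)$, the two components of $e_t$ are the errors in $B_tu_t$ and $-C_t^*v_t$.

The analysis rests on a product estimate. Both of its factors are controlled only in $\mathcal L^1$, and yet so is their product.

**Proposition 4.1.** *Let $f$ be $(\nabla h(y),0)$ or $(0,\nabla g(x))$, with $h$ or $g$ smooth and convex, and suppose $|f|\le k$. If $\Psi\in\mathcal M$ and both $E$ and $\Psi(E)$ lie in $\mathbb B_{2\rho}$, then*

$$\int_E\|\nabla\Psi\,\nabla f\|\lesssim k\rho^{d-1}.$$

**Proof.** We may assume $k>0$. Put $s=\rho/k$. The shear $\Gamma=\mathrm{id}+sf$ belongs to $\mathcal M$, and it leaves unchanged the variable on which $f$ depends. Therefore

$$\nabla(\Psi\Gamma)=\big(\nabla\Psi+s\nabla\Psi\,\nabla f\big)\circ\Gamma .$$

Since $\Gamma^{-1}E\subset\mathbb B_{3\rho}$, Proposition 2.1 gives

$$s\int_E\|\nabla\Psi\,\nabla f\|\le\int_{\Gamma^{-1}E}\|\nabla(\Psi\Gamma)\|+\int_E\|\nabla\Psi\|\lesssim\rho^d.\qquad\square$$

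**Theorem 4.2.** *Assume (H3). Let $R>0$, let $\kappa\ge1$ bound the norms of all the matrices $P^3_I$, and put*

$$\rho=\kappa(R+L),\qquad\ell_t=k_t+\rho\|A_t\|,\qquad\Lambda=\int_0^T\ell_t\,dt,\qquad\delta=\max_i\int_{I_i}\ell_t\,dt .$$

*Then the scheme (4.2) satisfies*

$$\max_i\int_{\mathbb B_R}|\zeta_i-z_{\tau_i}|\,d\zeta\lesssim\rho^{d-1}\Lambda\,\delta,\qquad\int_{\mathbb B_R}\int_0^T|e_t|\,dt\,d\zeta\lesssim\rho^{d-2}L(\rho+\Lambda)\,\delta .$$

*In particular, when $A_t=0$, the means of both errors over $\mathbb B_R$ are $\lesssim(1+L/R)^d\,\delta$.*

**Proof.** Suppose first that $h_t$ and $g_t$ have been mollified. Write $\ell(I)=\int_I\ell_t\,dt$. By a *word* we mean a composition of factors $P^j_I$ in which, for each $j$, the intervals are consecutive, begin at 0, and are used in chronological order. Every word belongs to $\mathcal M$. By variation of constants, it maps $\mathbb B_R$ into $\mathbb B_\rho$. Fix also a test mapping $\Theta\in\mathcal M$ with $|\Theta-\mathrm{id}|\le\rho$.

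Consider two words $W=W_2P^i_IP^j_JW_1$ and $W'=W_2P^j_JP^i_IW_1$ with $i\ne j$. We claim that

$$\int_{\mathbb B_R}|\Theta W-\Theta W'|\lesssim\rho^{d-1}\ell(I)\ell(J).\tag{4.3}$$

Write $I=[s_0,s_1]$ and $J=[t_0,t_1]$, and put

$$\xi=P^j_{[t_0,t]}P^i_{[s_0,s]}W_1(\zeta),\qquad\Psi=\Theta W_2P^i_{[s,s_1]}P^j_{[t,t_1]} .$$

The usual commutator formula (cf. [14]) reads

$$\Theta W(\zeta)-\Theta W'(\zeta)=\int_I\int_J\nabla\Psi(\xi)\big(\nabla f^i_s\,f^j_t-\nabla f^j_t\,f^i_s\big)(\xi)\,dt\,ds .$$

It is obtained by differentiating $\Theta W_2P^i_{[s,s_1]}P^j_JP^i_{[s_0,s]}W_1(\zeta)$ in $s$, and then differentiating $\nabla P^j_{[t,t_1]}(\xi)f^i_s(\xi)$ in $t$.

For fixed $s$ and $t$, the mapping $\zeta\mapsto\xi$ preserves volume. It takes $\mathbb B_R$ onto a set $E\subset\mathbb B_\rho$ with $\Psi(E)\subset\mathbb B_{2\rho}$. On $E$ we have $|f^j_t|\le\ell_t$. Also

$$\int_E\|\nabla\Psi\,\nabla f^i_s\|\lesssim\ell_s\rho^{d-1},$$

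by Proposition 4.1 when $i=1,2$ and by Proposition 2.1 when $i=3$. The same bounds hold with the two fields exchanged, and (4.3) follows.

Appending a factor is simpler. Differentiation along that factor and Proposition 2.1 for $\Theta$ give

$$\int_{\mathbb B_R}|\Theta P^j_JW-\Theta W|\lesssim\rho^d\ell(J).\tag{4.4}$$

Now refine the partition. The word of the refined scheme up to $\tau_i$ can be turned into that of the original scheme by interchanging adjacent factors with different superscripts. Only factors from the same original interval are interchanged, and each pair at most once. By (4.3), the total cost is $\lesssim\rho^{d-1}\sum_l\ell(I_l)^2\le\rho^{d-1}\Lambda\delta$. The mollified fields have summable Lipschitz constants, so the refined schemes converge to the exact flow. Hence

$$\int_{\mathbb B_R}|\Theta(\zeta_i)-\Theta(z_{\tau_i})|\,d\zeta\lesssim\rho^{d-1}\Lambda\delta .$$

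With $\Theta=\mathrm{id}$ this is the first estimate.

For $t\in I_i$, apply (4.4) to the refined factors between $\tau_i$ and $t$, and to $P^1_{I_i}$. For $\bar\zeta$ equal to either $\zeta_i$ or $\zeta_i'$, this gives

$$\int_{\mathbb B_R}|\Theta(\bar\zeta)-\Theta(z_t)|\,d\zeta\lesssim\rho^{d-1}(\rho+\Lambda)\delta .$$

When $k_t>0$, use this with $\Theta=\mathrm{id}$ and with $\Theta=\mathrm{id}+(\rho/k_t)f^j_t$, where $j=1,2$. Subtraction yields

$$\int_{\mathbb B_R}|f^j_t(\bar\zeta)-f^j_t(z_t)|\,d\zeta\lesssim k_t\rho^{d-2}(\rho+\Lambda)\delta,$$

which is trivially true when $k_t=0$. Integration in $t$ gives the second estimate.

For general data, apply the above to $H^\sigma$, which satisfies (H3) with the same $A_t$ and $k_t$. As $\sigma\downarrow0$, Corollary 3.4(a) shows for almost every $\zeta$ that the exact trajectories converge uniformly and their velocities converge in $\mathcal L^1$. If a convex function $h$ is differentiable at $y$ and $y^\sigma\to y$, then $\nabla h^\sigma(y^\sigma)\to\nabla h(y)$. By induction over the factors and dominated convergence, the points and gradients computed in (4.2) also converge for almost every $\zeta$. Fatou's lemma completes the proof. □

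The order is exact. Take $n=1$, $A=0$, $h(y)=y$, and $g(x)=x^2/2$ on a large interval. With step $\theta$, the error in $y_T$ is $T\theta/2$. We do not know whether a uniform first-order bound in the mean holds for some comparable scheme when $D_t\ne0$.

## 5. The role of convexity.

The preceding estimates do not follow merely from the fact that the vector field has bounded variation and preserves volume. Reversing the sign of the state cost retains both properties and destroys both estimates.

**Proposition 5.1.** *Consider the Hamiltonians $h_t(y)-g_t(x)$ with $n=T=1$ and $k_t\le3$, where $h_t$ is convex but $g_t$ is concave. There are no constants $C,\gamma>0$ such that $|\{\zeta\in\mathbb B_1\mid K(\zeta)>\lambda\}|\le C\lambda^{-\gamma}$ throughout this class. Nor are there such constants for which the mean over $\mathbb B_1$ of the final error of (4.2) is always at most $C\delta^\gamma$.*

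**Proof.** Let $f$ be bounded, Lipschitz and nondecreasing. Each of the shears

$$X_f(x,y)=(x+f(y),y),\qquad Y_f(x,y)=(x,y-f(x))$$

is produced within the class in time $\sup|f|$. On bounded sets, truncation also makes available the linear shears $X,Y$ given by $f=\mathrm{id}$. One checks that $(XY)^6=\mathrm{id}$, so $X^{-1}=Y(XY)^5$, and that $XYX(x,y)=(y,-x)$.

Fix an integer $N\ge8$ and let $\phi(y)=N\operatorname{dist}(y,\mathbb Z)$. The mapping

$$G=XYX\,X^{-N}X_{N\mathrm{id}-\phi},\qquad G(x,y)=(y,\ \phi(y)-x),$$

is a piecewise linear standard map (cf. [15]). It preserves area on the torus $\mathbb R^2/\mathbb Z^2$. During $m$ iterations in the plane, orbits from $[0,2]^2$ have size $O(m)$. Hence $G^m$ can be produced on that square in time $O(m^2)$. After scaling lengths by a factor $r$ of order $m^{-2}$, the time is at most $1/2$.

In unscaled variables, compare the orbits of $z\in[0,1]^2$ and $z+(0,\eta)$, where $\eta=(N+1)^{-m}$. After $j$ iterations their distance in the maximum norm is at most $(N+1)^j\eta$. By preservation of area, the points $z$ for which the two orbits straddle a corner of $\phi$ at some step $j<m$ have measure at most

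$$4\eta\sum_{j<m}(N+1)^j\le4/N\le1/2 .$$

For the other points, induction shows that the difference in $y$ dominates the difference in $x$ and grows by a factor of at least $N-1$ at each step. After scaling, $K\ge((N-1)^m-1)/2$ on a set of measure at least $r^2/2$. Letting $m\to\infty$ proves the first assertion.

For the second, precede the construction by one step of length $\theta=(2r\eta)^{1/2}$. On it take $h(y)=y$, and $g(x)=-x^2/2$ for $|x|\le2$, extended affinely. The scheme gives $(x+\theta,\,y-\theta x-\theta^2)$, and the exact solution differs from this by $(0,r\eta)$. Choose the remaining steps no longer than $\theta$, with a node at every change of shear. The scheme is exact on these steps. The integral of the final error over $\mathbb B_1$ is therefore at least

$$\frac{r^3}{2}\Big(\frac{N-1}{N+1}\Big)^m,\qquad\text{whereas}\qquad\delta\le3\theta=O\big((N+1)^{-m/2}\big).$$

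Given $\gamma>0$, choose $N$ so that $(N-1)/(N+1)>(N+1)^{-\gamma/2}$, and let $m\to\infty$. □
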